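# Sharp Prefactors in the Large Deviation Bounds for Estimation of the Number of Operating Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The number $N$ of operating sensors is estimated from $n<N$ independent, uniformly drawn sensor IDs by the Good-Turing based estimator $\hat N$. Budianu, Ben-David and Tong identified the exponent $J$ of the probability that $\hat N/N$ passes a threshold $c$. They conjectured that $e^{-NJ}$ bounds this probability at every sample size. We show that the conjecture is false in both tails. It becomes true with the factor $(1-n/N)^{-1/2}$ for overestimation and the factor $\sqrt2$ for underestimation, and both factors are optimal uniformly over thresholds. We also give an explicit range in which no factor is needed. When $n^2/N\to\infty$ and $c$ stays away from $0$ and $\infty$, we determine the error probability asymptotically up to a bounded lattice factor. We evaluate that factor when $n/N\to0$, when $c\to1$, and when $n/N$ and $c$ are fixed.

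**Index Terms:** sensor networks, Good-Turing estimator, occupancy problems, finite-sample bounds, strong large deviations.

## I. INTRODUCTION

### A. The Problem and Operation Setup

A mobile access point collects $n$ packets, each from a sensor chosen uniformly among the $N$ operating ones. Suppose it sees $S$ distinct IDs, of which $S_1$ occur exactly once. Budianu, Ben-David and Tong [1] estimate $N$ by
$$\hat N=\frac{S}{1-S_1/n}.$$
Let $\mathcal E$ be the event $\{\hat N\ge cN\}$ if $c>1$, and $\{\hat N\le cN\}$ if $c<1$. The main performance result of [1] is that $N^{-1}\ln\mathbb P(\mathcal E)\to-J(\beta,c)$ for a fixed ratio $\beta=n/N$, together with bounds on $J$.

This limit gives no guarantee for a particular network, and it does not cover samples with $n\ll N$. Both questions depend on the prefactor
$$R\triangleq\mathbb P(\mathcal E)\,e^{NJ(\beta,c)}.$$
On the basis of simulations, [1, (25)–(26)] suggests that $R\le1$.

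### B. Summary of Results

We assume $n<N$ throughout, which is the regime targeted in [1]. Put
$$v\triangleq\big(1-\min(c,1/c)\big)\frac{n}{\sqrt{cN}}.$$

Theorem 1 gives $R\le(1-\beta)^{-1/2}$ for all $c>1$ and $R\le\sqrt2$ for all $c<1$. Both constants are approached at extreme thresholds, so the conjecture fails on both sides.

Theorem 2 gives $R\le2/v$ when $\beta\le\frac12\min(c,1)$. In that range the conjecture holds as soon as $v\ge2$.

Theorem 3 is a strong large deviation theorem. It assumes only that $n^2/N\to\infty$ and that $c$ stays in a compact subset of $(0,\infty)$, so it covers normal, moderate and large deviations together. In particular, $R$ then has exact order $1/(1+v)$.

### C. Related work and organization

The estimator is built on Good's formula [2] and appears in capture-recapture work of Darroch and Ratcliff [3]. The analysis in [1] rests on the large deviation principle of Dupuis, Nuzman and Whiting [4]. The closest later work is by Gao and Yiu [5]. They prove asymptotic normality, moderate deviations and deviation inequalities for $\hat N$, aimed at errors between $\sqrt N$ and $o(N)$. Our bounds carry the exact exponent at every threshold, and Theorem 3 approximates the probability itself rather than its logarithm.

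For the number of empty urns alone, bounds with polynomial prefactors are in [6] and refined asymptotics are in [7]. Concentration inequalities for occupancy counts under general distributions are in [8]. The standard Poissonization argument [9, Ch. 5] gives only $R\le e\sqrt n$.

Several of our tools are classical. Identity (4) is Csiszár's identity for information projections [10]. The tilted Poisson form of the minimizer is in [4], and binomial thinning is implicit in the optimal paths of [4, Theorem 2.6]. Theorem 3 follows the method of Bahadur and Ranga Rao [11], in which a change of measure is followed by a local approximation.

Section II fixes the model. Section III computes the exponent and sets up the change of measure. Section IV contains the three theorems, and Section V concludes. The longer proofs are in the Appendix.

## II. THE MODEL

Let $1\le n<N$, $c>0$ and $c\ne1$. Write
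$$\beta=n/N,\qquad\theta=c/\beta,\qquad\epsilon=\operatorname{sign}(c-1).$$
Let $Y_j$ be the number of packets from sensor $j$. Put $S_k=\#\{j:Y_j=k\}$, $S=N-S_0$ and $\Gamma=(S_k/N)_{k\ge0}$. We set $\hat N=\infty$ if $S_1=n$, in agreement with [1, (17)].

For a distribution $\gamma$ on the non-negative integers, define
$$\ell(\gamma)=1-\gamma_0+\theta\gamma_1-c.$$
Then $\mathcal E=\{\epsilon\,\ell(\Gamma)\ge0\}$, and the exponent of [1] is
$$J(\beta,c)=\inf\Big\{D(\gamma\|\mathcal P_\beta):\ \sum_kk\gamma_k=\beta,\ \ \epsilon\,\ell(\gamma)\ge0\Big\}.$$
Here $D$ is the Kullback-Leibler divergence and $\mathcal P_\lambda$ is the Poisson law with mean $\lambda$.

Let $\sigma(k)=k!(e/k)^k=1/\mathcal P_k(k)$, with $\sigma(0)=1$, so that $\sigma(k)\sim\sqrt{2\pi k}$. The ratio $\sigma(k+1)/\sigma(k)=e(1+1/k)^{-k}$ exceeds $1$, decreases in $k$, and is at most $\sqrt{1+1/k}$. Hence
$$\frac{\sigma(k)}{\sigma(j)}\le\sqrt{\frac kj}\quad(1\le j\le k),\qquad\frac{\sigma(K)}{\sigma(K-n)}\ \text{ decreases in }K.\tag{1}$$
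Maximizing over $p$ gives
$$\binom Kkp^k(1-p)^{K-k}\le\frac{\sigma(K)}{\sigma(k)\sigma(K-k)}.\tag{2}$$

## III. THE EXPONENT AND A CHANGE OF MEASURE

### A. Computing the exponent

For $z>0$ let
$$E=E(z)=e^z-1-z,\qquad\eta=\frac{z^2}{2E},\qquad m=\frac{z(e^z-1)}E=z+2\eta.$$
The function $\eta$ decreases from $1$. The function $m$ is the mean of $\mathcal P_z$ conditioned on $\{2,3,\dots\}$, so it increases from $2$. Thus $0\le m'\le1$. Define also
$$\omega=\theta m-1,\qquad w_1=\frac{\omega E}z,\qquad w_0=\frac E\beta\big(m-\beta+(1-\beta)\omega\big).\tag{3}$$

For real $t$, let $\gamma^{t,z}$ be the distribution proportional to $(e^{-t},\,e^{\theta t}z,\,z^2/2!,\,z^3/3!,\dots)$, and put
$$L(t,z)=\beta+\beta\ln(z/\beta)+t(c-1)-\ln\big(e^{-t}+e^{\theta t}z+E(z)\big).$$
Every $\gamma$ with mean $\beta$ satisfies $\sum_k\gamma_k\ln\big(\gamma^{t,z}_k/\mathcal P_\beta(k)\big)=L(t,z)+t\ell(\gamma)$. Therefore
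$$D(\gamma\|\mathcal P_\beta)=D(\gamma\|\gamma^{t,z})+L(t,z)+t\ell(\gamma),\tag{4}$$
and in particular
$$J(\beta,c)\ge L(t,z)\qquad\text{whenever }\epsilon t\ge0.\tag{5}$$

**Proposition 1:** Exactly one $z>0$ satisfies $\omega>0$ and $w_1w_0^\theta=1$. For this $z$ and $t=-\ln w_0$, we have $\epsilon t>0$ and $J(\beta,c)=L(t,z)$. The distribution $\gamma^*=\gamma^{t,z}$ has mean $\beta$ and satisfies $\ell(\gamma^*)=0$.

*Proof:* On the interval where $\omega>0$, both $w_0$ and $w_1$ are positive and increasing, and $w_1w_0^\theta$ runs from $0$ to $\infty$. This gives the unique root, at which $w_1=e^{\theta t}$.

By (3), the normalizing constant of $\gamma^*$ is $E(m+\omega)/\beta$. Hence its mean is $\beta$, and
$$1-\gamma_0^*=\frac{\beta(1+\omega)}{m+\omega},\qquad\gamma_1^*=\frac{\beta\omega}{m+\omega},\qquad\gamma_2^*=\frac{\beta\eta}{m+\omega}.\tag{6}$$
Since $1+\omega=\theta m$, we get $\ell(\gamma^*)=0$, so $L(t,z)=D(\gamma^*\|\mathcal P_\beta)$.

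Next, $\ell(\mathcal P_\beta)=(1-c)(1-e^{-\beta})\ne0$, so $\gamma^*\neq\mathcal P_\beta$. Taking $\gamma=\mathcal P_\beta$ in (4) shows that $t(c-1)>0$. Now (5) completes the proof. □

From now on $z,t,w_0,w_1,\omega$ denote these values. Thus $w_0<1<w_1$ if $c>1$, and $w_1<1<w_0$ if $c<1$. Put
$$g(x)=w_0+w_1x+E(x),\qquad\chi=e^{|t|(1+2\theta)}.$$
The generating function of $\gamma^*$ is $x\mapsto g(zx)/g(z)$. We write $\asymp$ for equality up to positive constant factors.

**Lemma 1:** The root $z$ lies between $\beta$ and $\beta/c$, and $\chi\ge\max(c,1/c)$. If $c$ stays in a compact subset of $(0,\infty)$, then, uniformly in $\beta\in(0,1)$,
$$\ln\chi\asymp|c-1|,\qquad\gamma_k^*\asymp\beta^k\ \ (k\le3),\qquad\sum_{k\ge3}k^3\gamma_k^*=O(\beta^3).$$

*Proof:* see the Appendix. □

### B. The change of measure

Under $\mathbb Q$, let $Y_1,\dots,Y_N$ be i.i.d. with law $\gamma^*$. Put $W=\sum_jY_j$, and define $S_k$, $\Gamma$ and $\mathcal E=\{\epsilon\ell(\Gamma)\ge0\}$ from the $Y_j$ as before.

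Under $\mathbb P$, a vector $(y_j)$ with sum $n$ has probability $\sigma(n)\prod_j\mathcal P_\beta(y_j)$. Applying the identity preceding (4) to $\Gamma$ gives
$$R=\sigma(n)\,\mathbb E_{\mathbb Q}\big[e^{-tN\ell(\Gamma)};\ \mathcal E,\ W=n\big]\ \le\ \sigma(n)\,\mathbb Q(\mathcal E,\ W=n).\tag{7}$$
Bounding the last probability by $1$ yields the usual $R\le e\sqrt n$.

## IV. A PERFORMANCE ANALYSIS BEYOND THE EXPONENT

### A. Optimal bounds for all thresholds

**Theorem 1:** Let $1\le n<N$.

(a) For every $c>1$,
$$\mathbb P\{\hat N\ge cN\}\le\frac{\sigma(N)}{\sigma(N-n)}\,e^{-NJ(\beta,c)}\le\frac{e^{-NJ(\beta,c)}}{\sqrt{1-\beta}}.$$
For each pair $(n,N)$, we have $R\to\sigma(N)/\sigma(N-n)>1$ as $c\to\infty$.

(b) For every $0<c<1$,
$$\mathbb P\{\hat N\le cN\}\le\sqrt2\,e^{-NJ(\beta,c)}.$$
If $\beta<c<1$, then also $R\le(1-\beta/c)^{-1/2}$. For $n=2k$ and $c=k/N$ with $k$ fixed,
$$\liminf_{N\to\infty}R\ge\sigma(2k)/\sigma(k)>1.$$

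*Proof:* see the Appendix. □

By Stirling's formula, $\sigma(N)/\sigma(N-n)\to(1-\beta)^{-1/2}$ at fixed $\beta$, and $\sigma(2k)/\sigma(k)\to\sqrt2$. So neither $(1-\beta)^{-1/2}$ nor the absolute constant $\sqrt2$ can be lowered. The extremal samples are those in which every received ID occurs once, and those in which every received ID occurs twice.

### B. A range in which the conjecture holds

We first derive an exact formula for $R$. Put
$$V_0=V_1=0,\qquad V_k=\frac{(1+\theta)k-1}{1+2\theta}\ \ (k\ge2),\qquad x_*=\frac n{1+2\theta},\qquad\lambda_k=N\gamma_k^*.$$
If $\gamma$ has mean $\beta$, then $N\ell(\gamma)=(1+2\theta)(x_*-N\sum_k\gamma_kV_k)$. Hence the vectors $\mathbf a_k=(1,k,V_k)$ satisfy $\sum_k\lambda_k\mathbf a_k=(N,n,x_*)$.

Since $V_2=1$, the vectors $\mathbf a_0,\mathbf a_1,\mathbf a_2$ form a basis of $\mathbb Z^3$. In this basis, $(0,0,1)$ has coordinates $(d_0,d_1,d_2)=(1,-2,1)$. For $k\ge3$, the vector $\mathbf a_k$ has coordinates
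$$(b_{k0},b_{k1},b_{k2})=(1-k+V_k,\ k-2V_k,\ V_k),\qquad|b_{ki}|\le k.$$

Let $\Pi_k$ be independent Poisson variables with means $\lambda_k$. The event $\sum_k\Pi_k=N$ has probability $1/\sigma(N)$, and given this event $(\Pi_k)$ has the $\mathbb Q$-law of $(S_k)$. With $\langle\cdot\rangle$ denoting the fractional part, define
$$T_i=\sum_{k\ge3}b_{ki}(\Pi_k-\lambda_k),\qquad\Delta=\Big\langle\epsilon\Big(x_*-\sum_{k\ge3}V_k\Pi_k\Big)\Big\rangle.$$

Condition on $(\Pi_k)_{k\ge3}$. The equation $\sum_k\Pi_k\mathbf a_k=(N,n,x_*-\epsilon x)$ forces $\Pi_i=\lambda_i-T_i-\epsilon d_ix$ for $i=0,1,2$. These three values are integers exactly when $x-\Delta$ is an integer. The event $\mathcal E$ means $x\ge0$, and the weight in (7) is $\chi^{-x}$. Thus
$$R=\sigma(n)\sigma(N)\,\mathbb E\sum_{j\ge0}\chi^{-(j+\Delta)}\prod_{i=0}^2\mathcal P_{\lambda_i}\big(\lambda_i-T_i-\epsilon d_i(j+\Delta)\big),\tag{8}$$
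where $\mathcal P_\lambda$ vanishes on negative integers.

**Theorem 2:** If $\beta\le\frac12\min(c,1)$, then $\mathbb P(\mathcal E)\le(2/v)\,e^{-NJ(\beta,c)}$. In particular, the conjectured bound holds if in addition $v\ge2$.

*Proof:* The maximum of $\sqrt\lambda\,\mathcal P_\lambda(k)$ over $\lambda$ is $((k+\frac12)/e)^{k+1/2}/k!$. This decreases in $k$, because $\int_{k+1/2}^{k+3/2}\ln x\,dx\le\ln(k+1)$. We obtain the known bound $\mathcal P_\lambda(k)\le(2e\lambda)^{-1/2}$.

The hypothesis and Lemma 1 give $\theta\ge2$ and $z\le1/2$. So $\eta\ge0.84$ and $m\le2.2$, while $\omega\ge3m/2$ and $m+\omega\le2.8\theta$. By (6),
$$\lambda_0\ge N/2,\qquad\lambda_1\ge0.6\,n,\qquad\lambda_2\ge0.3\,n^2/(cN).$$
Insert these in (8), together with $\sigma(k)\le e\sqrt k$ and $\chi\ge\max(c,1/c)$. The result is $R\le e^2(2e)^{-3/2}/(0.3\,v)<2/v$. □

For example, take the network size $N=16000$ simulated in [1], and $n=4000$. The thresholds $c=0.9$ and $c=1.1$ both give $v>2.7$.

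### C. A strong large deviation theorem

Let $Y$ have law $\gamma^*$, let $\bar\Phi$ be the standard normal tail function, and put
$$s^2=\operatorname{Var}Y,\qquad\tau^2=\min_{a,b}\mathbb E(V_Y-a-bY)^2,\qquad\zeta=\tau\sqrt N\,\ln\chi.$$

**Theorem 3:** Consider any sequence of triples $(n,N,c)$ with $n<N$, $n^2/N\to\infty$, and $c\ne1$ in a fixed compact subset of $(0,\infty)$. Then
$$\mathbb P(\mathcal E)=(1+o(1))\ \Theta\ \frac{\sqrt\beta}s\,e^{\zeta^2/2}\bar\Phi(\zeta)\ e^{-NJ(\beta,c)},\qquad\frac{\ln\chi}{\chi-1}\le\Theta\le\frac{\chi\ln\chi}{\chi-1},$$
and $R\asymp1/(1+v)$ for all large $n^2/N$. The lattice factor $\Theta$ can be chosen as follows.

(i) If $\beta\to0$, or if $\beta$ and $c$ are constant, then $\Theta=\dfrac{\ln\chi}{1-1/\chi}\,\mathbb E\chi^{-\Delta}$.

(ii) If $n=o(N^{2/3})$, then $\Delta$ in (i) can be replaced by the number $\langle\epsilon x_*\rangle$.

(iii) $\Theta=1$ in each of these cases: $c\to1$; $N^{4/5}\ll n\ll N$; or $\beta$ and $c$ are constant with $c/\beta$ irrational.

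*Proof:* see the Appendix. □

## V. CONCLUSIONS

For $n<N$, the exponent of [1] gives a guarantee at every network size once it is multiplied by $(1-\beta)^{-1/2}$ or $\sqrt2$, and these factors are optimal. For thresholds in a compact subset of $(0,\infty)$ and $n\gg\sqrt N$, the error probability has order $e^{-NJ}/(1+v)$. We have not described the exact set of triples with $R\le1$, and we have not treated $n\ge N$ or non-uniform sampling.

## APPENDIX

### Proof of Lemma 1

The mean condition $zg'(z)=\beta g(z)$ and the relation $1+\omega=\theta m$ can be written as
$$(z-\beta)e^z=\beta(w_0-1)+(1-\beta)(1-w_1)z,\qquad c=\frac\beta z\cdot\Big(1+\frac{(w_1-1)z}{e^z-1}\Big).$$
The first equation shows that $\beta/z$ is on the same side of $1$ as $c$. So is the second factor of $c$. Hence both factors lie between $1$ and $c$. This locates $z$ and gives
$$|w_1-1|\le|c-1|\,(e^z-1)/z.\tag{9}$$

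If $c>1$, then $g'(z)\le w_1e^z$ and $g(z)\ge w_0e^z$, so $\beta/z\le w_1/w_0$. The second factor is at most $w_1$. Thus $c\le w_1^2/w_0=\chi$. If $c<1$, all these inequalities reverse, and $c\ge w_1^2/w_0=1/\chi$.

Now let $c$ stay in a compact set, so that $z\asymp\beta$. By (9), $w_1$ is bounded above, and it is bounded away from $0$ when $\beta$ is below a suitable constant. For the remaining $\beta$ and $c<1$, $\theta$ is bounded and $w_0\le g(z)=zg'(z)/\beta\le e^z/c$. So $w_1=w_0^{-\theta}$ is again bounded away from $0$.

Since $1/\theta\le1/c$, we also have $w_0=w_1^{-1/\theta}\asymp1$ and $g(z)\asymp1$. The estimates of $\gamma^*$ follow. Finally, (9) gives $|\ln c|\le\ln\chi=(2+1/\theta)|\ln w_1|=O(|c-1|)$. □

### Proof of Theorem 1

**Thinning.** Suppose that $\xi>0$, $g(-\xi)\ge0$ and $g'(-\xi)\ge0$. All higher derivatives of $g$ equal $e^x$, so the Taylor series of $g$ at $-\xi$ has non-negative coefficients. With $p=z/(z+\xi)$,
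$$\frac{g(zx)}{g(z)}=\sum_{k\ge0}\frac{g^{(k)}(-\xi)(z+\xi)^k}{k!\,g(z)}\,(1-p+px)^k.$$
Thus, under $\mathbb Q$, each $Y_j$ is binomial with success probability $p$ and a random number of trials. Consequently $W$ is a mixture of the laws $\mathrm{Bin}(K,p)$. If $g(-\xi)=0$, every $Y_j$ has at least one trial, so $K\ge N$.

**The bound in (a).** Here $w_1>1$, so $g(x)\to-\infty$ as $x\to-\infty$. Since $g(0)>0$, there is a root $-\xi<0$, and $g'(-\xi)=w_1-1+e^{-\xi}>0$. By (7), (2) and (1),
$$R\le\sup_{K\ge N}\frac{\sigma(K)}{\sigma(K-n)}=\frac{\sigma(N)}{\sigma(N-n)}\le(1-\beta)^{-1/2}.$$

**The bounds in (b).** The event is empty for $n=1$, so let $n\ge2$. Write $w=w_1<1$ and take $\xi=-\ln(1-w)$. Then $g'(-\xi)=0$ and
$$g(-\xi)=w_0-1+(1-w)\xi+e^{-\xi}>0.$$
For fixed $p$, the probability that $\mathrm{Bin}(K,p)$ equals $n$ is largest at $K=\lfloor n/p\rfloor$. Hence, whenever $\lfloor n/p\rfloor>n$,
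$$R\le\big(1-n/\lfloor n/p\rfloor\big)^{-1/2}.\tag{10}$$
We have $1/p\ge1+w/z\ge1+\omega/2\ge\theta+\frac12$, so $\lfloor n/p\rfloor\ge n\theta$. This proves $R\le(1-\beta/c)^{-1/2}$ for $c>\beta$. For the bound $\sqrt2$ we distinguish three cases.

*Case 1: $w\ge1-e^{-z}$.* Then $\xi\ge z$ and $p\le1/2$, so (10) gives $R\le\sqrt2$.

*Case 2: $\theta\le1/4$.* The identity $E(x)=x^2\int_0^1(1-y)e^{yx}dy$ shows that, given $Y_j\ge2$, the variable $Y_j-2$ is mixed Poisson. Condition on all the values $\min(Y_j,2)$. They determine $\mathcal E$, and $W$ equals $2S-S_1$ plus a mixed Poisson variable.

On $\mathcal E$ we have $S\le\theta n$, so $2S-S_1\le n/2$. Since $\mathcal P_\lambda(k)\le1/\sigma(k)$, the conditional probability of $W=n$ is then at most $1/\sigma(n-2S+S_1)\le\sqrt2/\sigma(n)$. Now apply (7).

*Case 3: $w<1-e^{-z}$ and $\theta>1/4$.* By Lemma 1, $z\le1/\theta<4$. Let $G=E+wz=(1+\omega)E$. The law of $Y_j$ given $Y_j\ge1$ is
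$$f_1=\frac{wz}G=\frac\omega{1+\omega},\qquad f_2=\frac\eta{1+\omega},\qquad f_i=\frac{z^i}{i!\,G}\quad(i\ge2).$$
Consider a random walk from $0$ with step law $f$. Let $u_i$ be the probability that it visits $i$, and $p_k$ the probability that it is at $n$ after $k$ steps. Put $h=\sum_k(n/k)p_k$.

On $\mathcal E\cap\{W=n\}$ we have $S\le\theta(n-S_1)\le2\theta(n-S)$. Thus $S\le\delta N$, where
$$\delta=\frac{2\theta\beta}{1+2\theta},\qquad1-\delta\ge\frac1{1+2\theta}.\tag{11}$$
Under $\mathbb Q$, the variable $S$ is binomial with $N$ trials. By (7), (2), (1) and the Cauchy-Schwarz inequality,
$$R\le\sum_{1\le k\le\delta N}\frac{\sigma(n)\sigma(N)}{\sigma(k)\sigma(N-k)}\,p_k\le\frac{\sum_k\sqrt{n/k}\,p_k}{\sqrt{1-\delta}}\le\sqrt{\frac{u_nh}{1-\delta}}.$$
It remains to prove
$$u_nh\le2(1-\delta).\tag{12}$$

Exchangeability of the steps gives $h=\sum_iif_iu_{n-i}$. Use $if_i=zf_{i-1}$ for $i\ge3$ and the renewal equation $u_{n-1}=\sum_if_iu_{n-1-i}$. This yields $h=Aa+Bb$, where
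$$a=\frac{u_{n-1}}{1+\omega},\qquad b=\frac{u_{n-2}}{1+\omega},\qquad A=z+(1+z)\omega,\qquad B=2(1-w)\eta.$$
Decomposing according to the last visit to $[0,n]$, and then to $[0,n-1]$, gives
$$u_n+a+(1-\eta)b\le1,\qquad(1+\omega)a+b\le1.$$
The first inequality implies $u_n(a+(1-\eta)b)\le1/4$. Together they imply $u_n((2+\omega)a+b)\le(1-a)(1+a)\le1$. Therefore
$$u_nh\le\tfrac14\max\Big(A,\ \frac B{1-\eta}\Big),\tag{13}$$
$$u_nh\le\max\Big(\frac A{2+\omega},\ B\Big).\tag{14}$$

The assumption $w<1-e^{-z}$ gives
$$\omega<\bar\omega\triangleq me^{-z},\qquad\theta<\bar\theta\triangleq\frac1m+e^{-z}\le\frac32,\qquad A<\bar A\triangleq z+(1+z)\bar\omega.$$
Direct evaluation gives the following values, rounded to three decimals.

| $z$ | $\eta$ | $m$ | $\bar\omega$ | $(1+z)\bar\omega$ | $1+2\bar\theta$ |
|---|---|---|---|---|---|
| $5/6$ | 0.742 | 2.318 | 1.008 | 1.847 | 2.732 |
| $6/5$ | 0.643 | 2.486 | 0.749 | 1.647 | 2.407 |
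| $2$ | 0.456 | 2.911 | 0.394 | 1.182 | 1.958 |

Since $0\le m'\le1$ and $m\ge2$, the functions $\bar\omega$ and $\bar\theta$ decrease, and $(1+z)\bar\omega$ decreases for $z\ge1$. On $(0,6/5]$, $\bar A$ increases, because $\bar A'\ge1-mze^{-z}\ge1-m/e>0$.

We next show that
$$B\le2(1-\delta)\qquad\text{for }z\le6/5.\tag{15}$$
Substituting $\beta=E(m+\omega)/(w_0+G)$ and $\theta=(1+\omega)/m$ in (11) gives
$$\delta=\frac{(1+\kappa)G}{w_0+G},\qquad\kappa=\frac{m-2}{m+2+2\omega}<0.11.\tag{16}$$
Put $r=1/\eta-1\ge z/3+z^2/12$. Then (15) is equivalent to
$$w_0(r+w)\ge G(1-w+\kappa/\eta).$$
We have $E/r\le z^2/2+6z/(4+z)<2.11$, so $G\le2.11(r+w)$. Also $\kappa/\eta<0.18$. Finally, the tangent to $w^{-2/3}$ at $w=1/2$ gives
$$w_0=w^{-1/\theta}\ge w^{-2/3}\ge2.64-2.12w\ge2.11(1.18-w).$$
This proves (15). We can now verify (12) on three intervals.

- Let $z\le5/6$. The ratio $A/(2+\omega)$ increases with $\omega$, so it is at most $\bar A/(2+\bar\omega)<2.69/3<0.9$. Moreover, $G\le E+z(1-e^{-z})<0.94$ and $w_0>1$, so (16) gives $\delta<0.54$. Thus (14) and (15) give (12).

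- Let $5/6\le z\le6/5$. Then $\eta<3/4$, so (13) gives $u_nh\le\max(A/4,B)$. Since $A(1+2\theta)<2.85\cdot2.74<8$, (11) and (15) give (12).

- Let $6/5\le z<4$. Then $A(1+2\theta)\le(z+C)(1+2/z)$, with $C=1.65$ on $[6/5,2]$ and $C=1.2$ on $[2,4]$. These bounds are convex in $z$, with endpoint values $7.6,\ 7.3$ and $6.4,\ 7.8$. So $A(1+2\theta)<8$. Also $\eta<2/3$ and $1+2\theta\le2+\omega\le2(1+w)$, so $B(1+2\theta)\le4\eta\le8(1-\eta)$. Thus (13) and (11) give (12).

**Optimality in (a).** Fix $0<z'<\beta/(1-\beta)$ and choose $t'$ with $e^{\theta t'}z'=\beta/(1-\beta)$. Apply (5) at $(t',z')$, let $c\to\infty$, and then let $z'\to0$. This gives
$$\liminf_{c\to\infty}J\ge J_\infty\triangleq\beta+(1-\beta)\ln(1-\beta).$$
The event that all IDs are distinct is contained in $\mathcal E$ for every $c>1$. Its probability is
$$\frac{N!}{(N-n)!\,N^n}=\frac{\sigma(N)}{\sigma(N-n)}\,e^{-NJ_\infty}.$$
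Together with the upper bound, this gives the stated limit.

**Optimality in (b).** Here $\theta=1/2$. Apply (5) at $t'=-\frac23\ln N$ and $z'=\sqrt{2k}\,N^{-1/6}$. Since $e^{3t'/2}z'+e^{t'}E(z')=(k+o(1))/N$, we obtain
$$NJ\ge k\ln\frac{eN}{2k}+o(1).$$
If $k$ IDs occur twice each, then $\hat N=k=cN$. This event has probability $(1+o(1))\,(2k)!/(k!\,2^kN^k)$. Hence
$$\liminf_{N\to\infty}R\ge\frac{(2k)!\,e^k}{k!\,(4k)^k}=\frac{\sigma(2k)}{\sigma(k)}.\qquad□$$

### Proof of Theorem 3

By Lemma 1,
$$\lambda_0\asymp N,\qquad\lambda_1\asymp n,\qquad\lambda_2\asymp n^2/N\to\infty,\qquad v\asymp\sqrt{\lambda_2}\ln\chi\asymp\sqrt{\lambda_2}\,(1-1/\chi).$$
Put $M=\sigma(n)\sigma(N)\sim2\pi N\sqrt\beta$, so that $M\asymp\sqrt{\lambda_0\lambda_1}$. Call a term *negligible* if it is $o(1/(1+v))$. Let $\varphi_\lambda$ be the centered normal density with variance $\lambda$.

**Step 1: normal approximation of the three factors.** We use the classical local limit theorem for the Poisson law. As $\lambda\to\infty$, the sequence $\mathcal P_\lambda(k)-\varphi_\lambda(k-\lambda)$, $k\in\mathbb Z$, has supremum norm $o(\lambda^{-1/2})$ and $\ell^1$ norm $o(1)$.

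In (8), the arguments $k_j$ of $\mathcal P_{\lambda_2}$ are distinct integers. So every sequence $q$ satisfies
$$\sum_j\chi^{-j}|q(k_j)|\le\min\Big(\|q\|_1,\ \frac{\|q\|_\infty}{1-1/\chi}\Big).$$
Use this bound for the factor $i=2$, and supremum norms for $i=0,1$. Up to a negligible term,
$$R=\mathbb E\sum_{j\ge0}\chi^{-(j+\Delta)}F(j+\Delta),\qquad F(x)=M\prod_{i=0}^2\varphi_{\lambda_i}(T_i+\epsilon d_ix).$$

**Step 2: passing to an integral.** We have
$$\sum_{j\ge0}\chi^{-j}F(j+\Delta)=\frac{\ln\chi}{1-1/\chi}\int_0^\infty\chi^{-x}F(\lfloor x\rfloor+\Delta)\,dx.$$
The function $F$ is unimodal, with $F=O(\lambda_2^{-1/2})$ and $F'=O(1/\lambda_2)$ uniformly in $(T_i)$. Replacing $\lfloor x\rfloor+\Delta$ by $x$ therefore changes the integral by at most $\min(2\sup F,\ \sup|F'|/\ln\chi)$, which is negligible. Hence
$$R=\frac{\ln\chi}{1-1/\chi}\,\mathbb E[\chi^{-\Delta}I]+o\Big(\frac1{1+v}\Big),\qquad I=\int_0^\infty\chi^{-x}F(x)\,dx.\tag{17}$$

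**Step 3: evaluation of $\mathbb EI$.** Let $U_i=T_i/\sqrt{\lambda_i}$ and $\mathbf U=(U_0,U_1,U_2)$. The function $F$ and its first derivatives in $\mathbf U$ are $O(\lambda_2^{-1/2})(1+|y|)e^{-y^2/2}$, where $y=U_2+\epsilon x/\sqrt{\lambda_2}$. So $(1+v)I$ is a uniformly bounded and uniformly Lipschitz function of $\mathbf U$.

By Lemma 1 and $|b_{ki}|\le k$, the centered compound Poisson vector $\mathbf U$ has covariance $O(\beta)$. At each fixed argument, its log characteristic function differs by $O(\beta\lambda_2^{-1/2})$ from that of the centered normal vector with the same covariance. Along any subsequence on which the covariance converges, the two laws therefore have the same weak limit. Thus replacing $\mathbf U$ by that normal vector changes $\mathbb EI$ by a negligible amount.

The matrix $(\mathbf a_0,\mathbf a_1,\mathbf a_2)$ has determinant $1$. After the replacement, $\mathbb EF(x)/M$ is therefore the density at $(0,0,-\epsilon x)$ of a centered normal vector with covariance $N\sum_k\gamma_k^*\mathbf a_k\mathbf a_k^{\mathsf T}$. The successive conditional variances of this vector are $N$, $Ns^2$ and $N\tau^2$. So the density equals $\varphi_{N\tau^2}(x)/(2\pi Ns)$, and integration gives
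$$\mathbb EI=(1+o(1))\frac{\sqrt\beta}s\,e^{\zeta^2/2}\bar\Phi(\zeta)+o\Big(\frac1{1+v}\Big).\tag{18}$$

We have $\gamma_0^*\gamma_1^*\le s^2\le\mathbb EY^2$, so $s^2\asymp\beta$. Since $V_0-2V_1+V_2=1$, we also have $\min_{i\le2}\gamma_i^*/6\le\tau^2\le\mathbb EV_Y^2$, so $\tau^2\asymp\beta^2$. Thus $\zeta\asymp v$, and the main term in (18) has order $1/(1+v)$. The general assertions now follow from (17), with
$$\Theta=\frac{\ln\chi}{1-1/\chi}\cdot\frac{\mathbb E[\chi^{-\Delta}I]}{\mathbb EI}.$$

**Step 4: the lattice factor.** If $c\to1$, then $\chi\to1$ and $\Theta\to1$.

Suppose that $\beta\to0$. Then $\mathbf U\to0$ in $L^2$, so $I/\mathbb EI\to1$ in $L^1$. This proves (i) in this case. If $n=o(N^{2/3})$, then $\sum_{k\ge3}\lambda_k=O(n^3/N^2)\to0$, which proves (ii).

Suppose that $N^{4/5}\ll n\ll N$. Since $V_3=\frac32+\frac1{2+4\theta}$, for each fixed integer $j\ne0$ the distance from $jV_3$ to $\mathbb Z$ is eventually at least a constant times $\beta$. As $\lambda_3\beta^2\asymp n^5/N^4\to\infty$,
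$$|\mathbb Ee^{2\pi\mathrm ij\Delta}|\le\exp\{-\lambda_3(1-\cos2\pi jV_3)\}\to0.$$
So $\Delta$ is asymptotically uniform on $[0,1)$, and (i) gives $\Theta\to1$.

Finally, let $\beta$ and $c$ be constant. Adding a fixed integer to $\Pi_3$ changes its law by $o(1)$ in total variation, and changes $I/\mathbb EI$ by $o(1)$. For fixed $H$, we may therefore replace $\chi^{-\Delta}$ by
$$\frac1H\sum_{j=0}^{H-1}\chi^{-\langle\Delta-\epsilon jV_3\rangle},$$
both in $\Theta$ and in $\mathbb E\chi^{-\Delta}$, at a cost $o(1)$.

If $\theta$ is irrational, so is $V_3$. By Weyl's equidistribution theorem, the average tends to $\int_0^1\chi^{-x}dx$ as $H\to\infty$, uniformly in $\Delta$. This gives (i) and (iii).

If $\theta$ is rational, take $H$ to be the denominator of $V_3$. Since $V_k\equiv(k-2)V_3\pmod1$ for $k\ge2$, the average is then non-random. This gives (i). □
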